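\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\Hop}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf e}

\title{Hamilton--Jacobi Q-Learning without Maximization:\\
Convergence and Sharp Rates for Lipschitz Continuous Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the maximization over actions can be removed from Hamilton--Jacobi Q-learning without losing convergence or its order of accuracy. The convergence theorem of Kim, Shin and Yang requires an exact maximization in every update and gives no rate in the sampling interval $h$. Their practical algorithm takes one normalized gradient step instead, and is not covered by that theorem. Under their assumption of bounded Lipschitz data, we prove uniform finite-time error bounds for two iterations that use the gradient step. The first is fitted double Q-learning with small pointwise fitting errors and no bound on the derivatives of the approximators. The second is an explicit update that reads $2m+1$ values, where $m$ is the action dimension, and can be run asynchronously on a finite table. The resulting error has order $h$, $h\log(1/h)$ or $h^{\gamma/\ell}$ when the discount rate $\gamma$ is above, equal to or below the Lipschitz constant $\ell$ of the dynamics. These orders cannot be improved, even by exact maximization. We also show that the fitted iteration can fail without double Q-learning.
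\end{abstract}

\section{Introduction}

Q-learning~\cite{Watkins1992} solves sequential decision problems from observed transitions, without a model of the system. Two difficulties arise when it is applied to physical systems. In continuous time, an action held for an instant has no effect, so the usual Q-function loses its dependence on the action~\cite{Baird1994,Tallec2019}. With continuous actions, every target value calls for the global solution of a nonconcave maximization problem~\cite{Ryu2020}.

Kim, Shin and Yang~\cite{KSY}, building on~\cite{KY}, addressed both difficulties by restricting the controls to be $L$-Lipschitz in time. The Q-function then solves a Hamilton--Jacobi--Bellman (HJB) equation, and an optimal action moves at speed $L$ along the action gradient of the Q-function. They proved that an iteration called Hamilton--Jacobi (HJ) Q-learning converges to the optimal Q-function on compact sets, as the number of iterations grows and the sampling interval $h$ tends to zero. No rate in $h$ is given, and the iteration still maximizes exactly over a ball of actions. The algorithm that they implement, HJ DQN, replaces this maximization by one normalized gradient step. The replacement is justified in~\cite[Proposition~4]{KSY} for a single update of a function with bounded second derivatives. However, nothing bounds the derivatives of the iterates, and the optimal Q-function is in general not differentiable.

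Later work has taken other directions. Cho and Kim~\cite{CK2024} studied the dependence of the Q-function on $L$ and the limit $L\to\infty$. Different continuous-time substitutes for the Q-function were developed for diffusions in~\cite{JiaZhou,Zhu2026,Yao2026}. The error bounds in~\cite{Zhu2026,Yao2026} assume smooth coefficients and nondegenerate noise, and use a maximization over actions. For known deterministic dynamics, policy iteration with central differences and artificial viscosity was analyzed in~\cite{TTZ,CK2026}. Those schemes are monotone.

Monotonicity also underlies the classical convergence theory for HJB equations~\cite{CL1984,CDI1984,BS1991}. The gradient target is neither monotone nor continuous as an operator: an arbitrarily small change of the function can reverse the step. Similar steps occur in the semi-Lagrangian level set method of Strain~\cite{Strain}, whose convergence is supported there by heuristic arguments and experiments. For mean curvature motion, Carlini, Falcone and Ferretti~\cite{CFF} proved convergence of a related scheme after modifying it to recover a form of monotonicity. We know of no convergence theorem for the target used in HJ DQN.

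In this work, we prove such theorems under the standing assumption of~\cite{KSY} and for every discount rate. Theorem~\ref{thm:double} treats the double Q-learning target of HJ DQN with arbitrary approximators. It includes the iteration of~\cite{KSY} as a special case, and replaces convergence on compact sets by an explicit bound on the whole space. Theorem~\ref{thm:explicit} gives a fully explicit iteration with the same order of accuracy and no hypothesis on a fitting procedure. Theorem~\ref{thm:lower} shows that this order is sharp.

The proofs do not try to show that the gradient step is nearly greedy, which is false for irregular functions. They use a pursuit argument. At a point where the estimate is worst, the gradient points toward the action of a comparison trajectory, and a pursuer who runs straight at an equally fast evader does not lose ground. The idea is related to the extremal shift of Krasovskii and Subbotin~\cite{KS1988} (see also~\cite{CLSS}), and we carry it out by doubling variables as in~\cite{CL1984}. The averaging in the explicit iteration is of Lax--Friedrichs type. Fitting errors and asynchronous updates are handled as usual in dynamic programming~\cite{BT1996}.

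Section~\ref{sec:setup} recalls the setting and quantifies the error of the semi-discrete HJB equation. Sections~\ref{sec:double} and~\ref{sec:explicit} present the fitted and the explicit iteration, and Section~\ref{sec:lower} gives lower bounds. The proofs are collected in Appendix~\ref{app:pf}, and diffusions are treated in Appendix~\ref{app:stoch}.

\section{Semi-Discrete HJB Equations for Q-Functions}\label{sec:setup}

Let the state $x(t)\in\R^n$ and the action $a(t)\in\R^m$ satisfy $\dot x=f(x,a)$. We write $z=(x,a)$ and $z'=(x',a')$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the pointwise supremum norm. For $\gamma,L>0$, the optimal Q-function is
\[
Q(z):=\sup\Big\{\int_0^\infty e^{-\gamma t}r(x(t),a(t))\dd t\ \Big|\ a(\cdot)\text{ is $L$-Lipschitz},\ (x(0),a(0))=z\Big\}.
\]
We make the same assumption as~\cite{KSY}.

\begin{assumption}\label{ass}
Both $f$ and $r$ are bounded and globally Lipschitz on $\R^{n+m}$.
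\end{assumption}

Set $F:=\|f\|$, and fix $M,\ell>0$ such that, for all $z,z'$,
\begin{equation}\label{const}
\|r\|\le \frac M2,\qquad |r(z)-r(z')|\le M|z-z'|,\qquad (x-x')\cdot(f(z)-f(z'))\le \ell|z-z'|^2 .
\end{equation}
Any positive Lipschitz constant of $f$ can serve as $\ell$.

\subsection{HJ Q-Learning with Exact Maximization}

Throughout the paper, $0<h<1/\gamma$, $\rho:=Lh$ and $\beta:=1-\gamma h$. Let $\xi(z)$ be the state reached from $x$ when $a$ is held for time $h$. For a bounded function $u$, define
\[
\T_vu(z):=hr(z)+\beta u(\xi(z),a+v),\qquad \T u(z):=\sup_{|v|\le\rho}\T_vu(z).
\]
The operator $\T$ is a monotone $\beta$-contraction. By~\cite[Proposition~2]{KSY}, its unique bounded fixed point $Q^h$ is the supremum of the return
\begin{equation}\label{return}
J^h:=h\sum_{j=0}^\infty\beta^jr(x_j,a_j),\qquad x_{j+1}=\xi(x_j,a_j),\quad (x_0,a_0)=z,
\end{equation}
over all sequences with $|a_{j+1}-a_j|\le\rho$. HJ Q-learning is the iteration
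\begin{equation}\label{exact}
Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k\T Q_k,\qquad 0\le\alpha_k\le1 .
\end{equation}
Put $A_k:=\sum_{j<k}\alpha_j$. Theorem~2 and Corollary~1 of~\cite{KSY} state that, if $A_k\to\infty$, then $\|Q_k-Q^h\|\to0$ and
\begin{equation}\label{old}
\lim_{h\to0}\ \sup_{k\ge k_h}\ \sup_{z\in K}|Q_k(z)-Q(z)|=0\qquad\text{for compact $K$, whenever }hA_{k_h}\to\infty .
\end{equation}

\subsection{A Uniform Consistency Estimate}

Our bounds are expressed through the modulus
\[
\omega(s):=\int_0^\infty e^{-\gamma t}\min\{1,se^{\ell t}\}\dd t,\qquad s\ge0 .
\]
It is concave and nondecreasing with $\omega(0)=0$, so $\omega(cs)\le c\,\omega(s)$ for $c\ge1$. Moreover, $\omega(s)\ge\min\{1,s\}/\gamma$, with equality for $s\ge1$. Direct integration shows that, as $s\to0$,
\begin{equation}\label{orders}
\omega(s)\asymp
\begin{cases}
s,&\gamma>\ell,\\
s\log(1/s),&\gamma=\ell,\\
s^{\gamma/\ell},&\gamma<\ell.
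\end{cases}
\end{equation}

\begin{proposition}\label{prop:cons}
Under Assumption~\ref{ass},
\[
\|Q^h-Q\|\le\eta_h:=M\omega(Lh)+M(1+F/\gamma)h=O(\omega(h)).
\]
\end{proposition}

This step is a routine comparison of trajectories, in the spirit of the first-order estimates for convex differential inclusions~\cite{DF1989}. Our main task is to retain the order $\omega(h)$ when the supremum in $\T$ is no longer computed.

\section{Hamilton--Jacobi Q-Learning with Gradient Targets}\label{sec:double}

\subsection{Convergence of the Fitted Iteration}

Define the normalized step $\nu(p):=\rho\,p/|p|$ for $p\ne0$. The symbol $\nu(0)$ stands for any vector of length at most $\rho$, and the choice may depend on the point and on the iteration.

HJ DQN~\cite[Algorithm~1]{KSY} keeps a target function $Q_k$ and an online function $U_k$. The target function is updated by
\begin{equation}\label{polyak}
Q_{k+1}=(1-\alpha_k)Q_k+\alpha_kU_k,\qquad 0\le\alpha_k\le1,
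\end{equation}
and $U_k$ is trained to match
\[
Y_k(z):=hr(z)+\beta Q_k\big(\xi(z),\,a+\nu(\nabla_aU_k(z))\big).
\]
As in double Q-learning~\cite{Hasselt2016}, the online function selects the step and the target function evaluates it. We measure the quality of the fit by a number $\eps_k\ge0$ such that, for every $z$,
\begin{align}
U_k(z)&\ge \T_{\nu(p)}Q_k(z)-\eps_k\qquad\text{for all }p\in D_a^-U_k(z),\label{fit1}\\
U_k(z)&\le \T Q_k(z)+\eps_k .\label{fit2}
\end{align}
Here $D_a^-U(z)$ is the subdifferential in the action, that is, the set of $p$ with $U(x,a+v)\ge U(z)+p\cdot v-o(|v|)$. For $p=0$, one choice of $\nu(0)$ suffices in~\eqref{fit1}.

If $U_k$ is differentiable in $a$, both conditions follow from $\|U_k-Y_k\|\le\eps_k$, which involves no maximization over the next action. They are weaker than this residual bound, which matters because $Y_k$ can be discontinuous. They also hold with $\eps_k=0$ for $U_k=\T Q_k$.

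\begin{theorem}\label{thm:double}
Let Assumption~\ref{ass} hold, and let $Q_0$ be bounded. Suppose that each $U_k$ is bounded and continuous in $a$, and that \eqref{polyak}--\eqref{fit2} hold. Define
\[
E_0:=\|Q_0-Q^h\|,\qquad E_{k+1}:=(1-\gamma h\alpha_k)E_k+\alpha_k\eps_k .
\]
Then, for every $k$,
\begin{equation}\label{sandwich}
Q^h-M\omega(2Lh)-E_k\le Q_k\le Q^h+E_k\qquad\text{on }\R^{n+m}.
\end{equation}
In particular, if $\eps_k\le\eps$ for all $k$, then
\begin{equation}\label{bound1}
\|Q_k-Q\|\le e^{-\gamma hA_k}E_0+\frac{\eps}{\gamma h}+M\omega(2Lh)+\eta_h .
\end{equation}
\end{theorem}

No derivative of $U_k$ or $Q_k$ enters the bound. For $\eps=O(h^2)$ and $A_k\to\infty$, the limiting error is $O(\omega(h))$. Taking $Q_0$ continuous and $U_k=\T Q_k$ recovers~\eqref{old}, with a rate and with $K=\R^{n+m}$. (For~\eqref{exact} with discontinuous $Q_0$, the same follows from the contraction property and Proposition~\ref{prop:cons}.) The theorem also turns the residual of a single function into a guarantee for its feedback.

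\begin{cor}\label{cor:cert}
Let Assumption~\ref{ass} hold. Let $U$ be bounded and differentiable in $a$, put $v(z):=\nu(\nabla_aU(z))$, and let $\eps:=\sup_z|U(z)-\T_{v(z)}U(z)|$. Then
\[
\|U-Q\|\le\frac{\eps}{\gamma h}+M\omega(2Lh)+\eta_h .
\]
The return~\eqref{return} of the feedback $a_{j+1}=a_j+v(x_j,a_j)$ is at least $Q(z)-2\eps/(\gamma h)-M\omega(2Lh)-\eta_h$.
\end{cor}

\subsection{The Role of Double Q-Learning and of Kinks}

Two natural variants of these results are false. The step cannot be taken from the target function, and the points where the approximator is not differentiable cannot be ignored.

\begin{proposition}\label{prop:fail}
For all $\gamma,L>0$, each of the following occurs for some smooth data satisfying Assumption~\ref{ass} and every $0<h<1/\gamma$.
\begin{enumerate}
\item[(i)] With $m=1$, there is a bounded smooth $Q_0$ with the following property. For any $\alpha_k\in[0,1]$ and $\eps_k>0$, there are bounded smooth $U_k$ satisfying \eqref{polyak}, \eqref{fit2} and
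\[
U_k(z)\ge\T_{\nu(\nabla_aQ_k(z))}Q_k(z)-\eps_k\qquad\text{for all }z,
\]
such that $\|Q_k-Q\|\ge1$ for all $k$.
\item[(ii)] With $m=2$, for every $\eps>0$ there is a bounded Lipschitz function $U$ such that $|U-\T_{\nu(\nabla_aU)}U|\le\eps$ at all points of differentiability, but $\|U-Q\|\ge1$.
\end{enumerate}
\end{proposition}

In~\cite{KSY}, double Q-learning is introduced to reduce overestimation. Theorem~\ref{thm:double} and part~(i) show that it has a second effect, since it keeps the iteration from stalling \emph{below} the optimal Q-function. Part~(ii) is relevant to nonsmooth approximators such as ReLU networks.

\section{Explicit Hamilton--Jacobi Q-Learning}\label{sec:explicit}

\subsection{The Update and Its Convergence}

Condition~\eqref{fit1} is implicit in $U_k$. We now give an iteration in which nothing has to be solved. Let $\be_1,\dots,\be_m$ be the standard basis of $\R^m$. We call the $2m$ points $z_i^\pm:=(x,a\pm\delta\be_i)$ the \emph{neighbors} of $z$, and set
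\[
S_\delta u(z):=\frac1{2m}\sum_{i=1}^m\big(u(z_i^+)+u(z_i^-)\big),\qquad
D_\delta u(z):=\sum_{i=1}^m\frac{u(z_i^+)-u(z_i^-)}{2\delta}\,\be_i .
\]
Fix a parameter $\kappa>1$. For a learning rate $0<\alpha\le1/2$, define
\begin{equation}\label{H}
\Hop_\alpha u(z):=(1-\alpha)S_\delta u(z)+\alpha\Big[hr(z)+\beta u\big(\xi(z),\,a+\nu(D_\delta u(z))\big)\Big],\qquad \delta:=4m\kappa\rho\alpha .
\end{equation}
The bracket is the gradient target, computed with a central difference. The only other change from~\eqref{exact} is that the old value $u(z)$ is replaced by the average of the values used in this difference. An update needs one observed transition and $2m+1$ values of $u$.

\begin{theorem}\label{thm:explicit}
Let Assumption~\ref{ass} hold. Let $Q_0$ be any bounded function, and let $Q_{k+1}=\Hop_{\alpha_k}Q_k$ with $0<\alpha_k\le\bar\alpha\le1/2$. Put
\begin{equation}\label{R}
R:=Lh\,\max\Big\{3+2\log_\kappa\frac1{\gamma h},\ \ 4m\kappa\sqrt{\frac{\bar\alpha}{\gamma h}}\Big\}.
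\end{equation}
Then, for every $k$,
\begin{equation}\label{bound2}
\|Q_k-Q\|\le e^{-\gamma hA_k}\|Q_0-Q^h\|+8M\omega(R)+\eta_h .
\end{equation}
\end{theorem}

\begin{cor}\label{cor:rates}
In the setting of Theorem~\ref{thm:explicit}, with $Q_0$ independent of $h$, the following hold.
\begin{enumerate}
\item[(i)] If $\kappa=2$ and $A_k\to\infty$, then \eqref{old} holds with $K=\R^{n+m}$.
\item[(ii)] If $\kappa=1/(\gamma h)$, $\alpha_k\to0$ and $A_k\to\infty$, then $\limsup_k\|Q_k-Q\|\le8M\omega(5Lh)+\eta_h$.
\item[(iii)] Let $\theta>0$, $\kappa=(\gamma h)^{-\theta}$ and $\alpha_k\equiv(\gamma h)^{1+2\theta}/(2m^2)$. Then
\[
\|Q_k-Q\|\le C\omega(h)\qquad\text{for all }k\ge2m^2(\gamma h)^{-2-2\theta}\log\frac1{\gamma h},
\]
where $C$ depends only on $\theta,\gamma,L,M,F$ and $\|Q_0\|$.
\end{enumerate}
\end{cor}

\subsection{Finite Tables and Asynchronous Updates}

Like~\eqref{exact}, the iteration above updates a continuum of points at once. This requirement can also be removed. Fix $\kappa$ and $\alpha=\bar\alpha\le1/2$, and let $\delta$ and $R$ be as in~\eqref{H} and~\eqref{R}. Choose $\tau>0$ such that $\delta/\tau$ is an integer and $\tau\sqrt{n+m}\le\gamma hR$. Let $\mathcal G:=\tau\mathbb Z^{n+m}$, and let $\pi(z)$ be a point of $\mathcal G$ nearest to $z$. Algorithm~\ref{alg} stores values only on the finite set $\mathcal G_B:=\{z\in\mathcal G:|z|\le B\}$.

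\begin{algorithm}[ht]
\caption{Tabular HJ Q-learning without maximization}\label{alg}
\begin{algorithmic}
\STATE Set $u:=0$ on $\mathcal G$ (entries outside $\mathcal G_B$ are never changed);
\LOOP
\STATE Pick any $z=(x,a)\in\mathcal G_B$ and obtain the transition $(z,r(z),\xi(z))$;
\STATE Compute $y:=hr(z)+\beta u\big(\pi(\xi(z),a+\nu(D_\delta u(z)))\big)$;
\STATE Replace $u(z)$ by $(1-\alpha)S_\delta u(z)+\alpha y$;
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A \emph{round} is a block of consecutive updates in which every point of $\mathcal G_B$ is picked at least once.

\begin{cor}\label{cor:table}
Under Assumption~\ref{ass}, at any time after $N$ rounds of Algorithm~\ref{alg} and for all $z\in\mathcal G$,
\[
|u(z)-Q(z)|\le\frac M{2\gamma}\Big(e^{-\alpha\gamma hN}+e^{-\gamma(B-1-|z|)/(F+L)}\Big)+8M\omega(R)+\eta_h .
\]
\end{cor}

With the parameters of Corollary~\ref{cor:rates}(iii) and $B=O(\log(1/h))$, the error at the grid points of a given compact set is therefore $O(\omega(h))$ after finitely many updates. Only one transition per table entry has to be observed.

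\subsection{Discussion}

{\bf No monotonicity.} The averaging does not make $\Hop_\alpha$ monotone or continuous. A small change at one neighbor can still move the point at which the target is read by $2\rho$. What the averaging provides is an alternative. If the neighboring values are close to a lower barrier, the step has nearly the right direction. If they are not, their surplus pays for a wrong direction. We claim only that the iterates approach and remain in a small neighborhood of $Q$, not that they have a limit for fixed $h$.

{\bf Cost and scope.} The cost of an update and the number of iterations are polynomial in $m$. The table, however, is exponentially large in $n+m$, and we claim no advantage in cost over monotone finite difference schemes. Removing the maximization raises our bound on the number of iterations from $O(h^{-1}\log(1/h))$ to $O(h^{-2-2\theta}\log(1/h))$. Theorem~\ref{thm:double} assumes pointwise fitting errors. We do not prove that stochastic gradient training of a network achieves them.

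\section{Lower Bounds}\label{sec:lower}

A single system shows that the dependence on both the sampling interval and the learning rate is sharp. In this system, the action must follow a reference moving at speed $L$, and any lag is amplified at rate $\ell$.

\begin{theorem}\label{thm:lower}
Let $\gamma,\ell,L>0$. There exist $f,r$ satisfying Assumption~\ref{ass}, with $n=2$, $m=1$ and $f$ being $\ell$-Lipschitz, and constants $c,h_0>0$, such that the following hold for $0<h\le h_0$.
\begin{enumerate}
\item[(i)] $Q(0)-Q^h(0)\ge c\,\omega(h)$.
\item[(ii)] For all $\kappa>1$, $0<\alpha\le1/2$ and bounded $Q_0$, the iterates $Q_{k+1}=\Hop_\alpha Q_k$ satisfy
\[
\liminf_{k\to\infty}\big(Q(0)-Q_k(0)\big)\ge c\,\omega\big(h+\kappa\sqrt{\alpha h}\big).
\]
\end{enumerate}
\end{theorem}

By~(i) and~\eqref{sandwich}, none of the three orders in~\eqref{orders} can be improved for the exact iteration~\eqref{exact}, or for any iteration in Theorem~\ref{thm:double} with $E_k\to0$. If $\kappa\ge(\gamma h)^{-\theta}$ for a fixed $\theta>0$, then $R\asymp h+\kappa\sqrt{\alpha h}$ for fixed $m$. In this range, (ii) matches the limiting bound in~\eqref{bound2} up to a constant, jointly in $h$, $\alpha$ and $\kappa$.

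\section{Conclusions}

We have extended the convergence theorem for HJ Q-learning to the normalized gradient target, with uniform finite-time bounds and no added regularity of the data. For Lipschitz data, one gradient step attains the same worst-case order as a global maximization, provided that it is combined with double Q-learning or with a local average and a small learning rate. It remains open whether the order $\omega(h)$ can be reached with $O(m)$ evaluations per update in only $O(h^{-1}\log(1/h))$ iterations.

\appendix

\section{Proofs}\label{app:pf}

Let $\Omega(q):=M\omega(\sqrt q)$. This function is concave and nondecreasing, and $\Omega(0)=0$. The following lemma contains all that we need about the dynamics when comparing iterates with $Q^h$.

\begin{lemma}\label{lem:couple}
Let $u,u'$ be bounded, $a,a',v,v'\in\R^m$, $\vartheta\ge|a-a'|^2$ and $E\in\R$. If
\[
u'(y',a'+v')-u(y,a+v)\le\Omega(|y-y'|^2+\vartheta)+E\qquad\text{for all }y,y'\in\R^n,
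\]
then
\[
\T_{v'}u'(x',a')-\T_vu(x,a)\le\Omega(|x-x'|^2+\vartheta)+\beta E\qquad\text{for all }x,x'\in\R^n .
\]
Moreover, $|Q^h(z)-Q^h(z')|\le\Omega(|z-z'|^2)$ for all $z,z'$.
\end{lemma}

\begin{proof}
Put $s:=(|x-x'|^2+\vartheta)^{1/2}$ and $\mu:=\min\{1,s\}$. By~\eqref{const}, $|r(z)-r(z')|\le M\mu$, and the trajectories with constant actions $a$ and $a'$ satisfy
\[
\frac{\mathrm d}{\mathrm dt}|x(t)-x'(t)|^2\le2\ell\big(|x(t)-x'(t)|^2+\vartheta\big).
\]
Hence $|\xi(z)-\xi(z')|^2+\vartheta\le e^{2\ell h}s^2$, and the difference to be estimated is at most $M[h\mu+\beta\omega(e^{\ell h}s)]+\beta E$. Split the integral defining $\omega(s)$ at $t=h$. Since $e^{-\gamma h}\ge\beta$ and $\omega(e^{\ell h}s)\ge\mu/\gamma$,
\[
\omega(s)\ge\frac{1-e^{-\gamma h}}\gamma\mu+e^{-\gamma h}\omega(e^{\ell h}s)\ge\frac{1-\beta}\gamma\mu+\beta\omega(e^{\ell h}s)=h\mu+\beta\omega(e^{\ell h}s).
\]
This proves the first claim. With $u'=u$, $v'=v$, $\vartheta=|a-a'|^2$ and $E=0$, it shows that $\T$ preserves the property $|u(z)-u(z')|\le\Omega(|z-z'|^2)$. The second claim follows because $\T^k0\to Q^h$.
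\end{proof}

\subsection{Proposition~\ref{prop:cons}}

\begin{proof}
The samples $a_j:=a(jh)$ of an $L$-Lipschitz control are admissible in~\eqref{return}, and every admissible sequence is obtained by sampling its linear interpolant. It therefore suffices to compare the return of $a(\cdot)$ with the return $J^h$ of its samples.

Write $j=\lfloor t/h\rfloor$. Let $z(t)$ be the state-action trajectory of $a(\cdot)$, and let $\bar z(t)=(\bar x(t),a_j)$ be that of the held samples. Since $|a(t)-a_j|\le\rho$, the differential inequality in Lemma~\ref{lem:couple} with $\vartheta=\rho^2$ gives $|z(t)-\bar z(t)|\le\rho e^{\ell t}$. Replacing $r(z(t))$ by $r(\bar z(t))$ thus changes the discounted integral by at most $M\omega(\rho)$. Replacing $\bar x(t)$ by $x_j$ changes it by at most $MFh/\gamma$.

It remains to replace the weight $e^{-\gamma t}$ by $\beta^j$. Both weights have integral $1/\gamma$, and $(\beta^j-e^{-\gamma t})_+\le e^{-\gamma jh}-e^{-\gamma(j+1)h}$. Their $L^1$ distance is therefore at most $2h$, so this step costs at most $Mh$.
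\end{proof}

\subsection{Theorem~\ref{thm:double}}

\begin{proof}
If $Q_k\le Q^h+E_k$, then \eqref{fit2} gives $U_k\le Q^h+\beta E_k+\eps_k$, and \eqref{polyak} gives $Q_{k+1}\le Q^h+E_{k+1}$. This proves the upper bound in~\eqref{sandwich}. For the lower bound, we show by induction that
\begin{equation}\label{ind}
Q^h(x',a')-Q_k(x,a)\le\Omega(|x-x'|^2+4\rho^2)+E_k\qquad\text{whenever }|a-a'|\le2\rho .
\end{equation}
The case $k=0$ follows from the last claim of Lemma~\ref{lem:couple}.

Assume~\eqref{ind}, and fix $x,x',a'$ and $\zeta>0$. On the open ball $|a-a'|<2\rho$, the function
\[
a\mapsto U_k(x,a)+\frac{\zeta}{4\rho^2-|a-a'|^2}
\]
is continuous and tends to $+\infty$ at the boundary. It attains its minimum at some $\hat a$, and therefore
\[
p:=\frac{2\zeta\,(a'-\hat a)}{(4\rho^2-|\hat a-a'|^2)^2}\in D_a^-U_k(x,\hat a).
\]
If $\hat a\ne a'$, the step $\nu(p)$ points from $\hat a$ toward $a'$, so
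\[
|\hat a+\nu(p)-a'|=\big||\hat a-a'|-\rho\big|\le\rho .
\]
If $\hat a=a'$, the bound $|\hat a+\nu(p)-a'|\le\rho$ holds for any choice of $\nu(0)$. In both cases,
\[
|(\hat a+\nu(p))-(a'+v')|\le2\rho\qquad\text{for all }|v'|\le\rho .
\]
By~\eqref{ind}, Lemma~\ref{lem:couple} applies with $\vartheta=4\rho^2$ and yields
\[
\T_{v'}Q^h(x',a')-\T_{\nu(p)}Q_k(x,\hat a)\le\Omega(|x-x'|^2+4\rho^2)+\beta E_k .
\]
Taking the supremum over $v'$ and using $\T Q^h=Q^h$ and~\eqref{fit1}, we obtain
\begin{equation}\label{Uk}
Q^h(x',a')-U_k(x,\hat a)\le\Omega(|x-x'|^2+4\rho^2)+\beta E_k+\eps_k .
\end{equation}
For any $a$ in the open ball, minimality gives $U_k(x,\hat a)\le U_k(x,a)+\zeta/(4\rho^2-|a-a'|^2)$. Letting $\zeta\to0$, we see that \eqref{Uk} holds with $a$ in place of $\hat a$. By continuity, it holds on the closed ball. Its convex combination with~\eqref{ind} is \eqref{ind} for $k+1$.

Setting $z'=z$ in~\eqref{ind} completes the proof of~\eqref{sandwich}. If $\eps_k\le\eps$, induction gives $E_k\le E_0\prod_{j<k}(1-\gamma h\alpha_j)+\eps/(\gamma h)$. Now \eqref{bound1} follows from Proposition~\ref{prop:cons}.
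\end{proof}

\subsection{Corollary~\ref{cor:cert}}

\begin{proof}
Apply~\eqref{bound1} with $Q_k=U_k=U$ and $\alpha_k=1$, and let $k\to\infty$. Along the feedback trajectory $z_j$, we have $U(z_j)\le hr(z_j)+\beta U(z_{j+1})+\eps$. Multiplying by $\beta^j$ and summing gives $J^h\ge U(z_0)-\eps/(\gamma h)$.
\end{proof}

\subsection{Proposition~\ref{prop:fail}}

\begin{proof}
Take $f=0$ and omit $x$. Let $r_0\ge0$ be a smooth, bounded, Lipschitz function on $\R$ with $r_0'<0$ and $r_0\le1$ on $(-\infty,0]$, and $r_0=(1+\gamma)e^{\gamma/L}$ on $[1,\infty)$. Let the reward be $r_0$ evaluated at the first component of the action. The control $a(t)=Lt\be_1$ shows that $Q(0)\ge1+1/\gamma$.

$(i)$ Let $Q_0:=r_0/\gamma$. We construct $U_k$ so that each $Q_k$ is bounded and smooth, with $Q_k'<0$ and $Q_k\le1/\gamma$ on $(-\infty,0]$. Given such a $Q_k$, there is $b>0$ with $Q_k'<0$ on $(-\infty,b)$. On this interval, the target $\T_{\nu(Q_k')}Q_k$ equals
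\[
Y(a):=hr_0(a)+\beta Q_k(a-\rho).
\]
Since $\T Q_k$ is continuous, there is a smooth $V$ with $\|V-\T Q_k\|\le\eps_k$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[b/2,\infty)$. Then $U_k:=\chi Y+(1-\chi)V$ satisfies both fitting inequalities, because the target never exceeds $\T Q_k$. On $(-\infty,0]$, we have $U_k'=Y'<0$ and $U_k=Y\le h+\beta/\gamma=1/\gamma$. Hence $Q_{k+1}$ has the required properties, and $Q(0)-Q_k(0)\ge1$ for all $k$.

$(ii)$ Write $a=(a^1,a^2)$ and let $U(a):=r_0(a^1)/\gamma+N^{-1}\operatorname{dist}(N^2a^2,\mathbb Z)$. Wherever $U$ is differentiable, $|\partial_2U|=N$, so the first component of $\nu(\nabla U)$ is $O(1/N)$. Uniformly over these points,
\[
\T_{\nu(\nabla U)}U(a)=hr_0(a^1)+\beta r_0(a^1)/\gamma+O(1/N)=U(a)+O(1/N).
\]
Since $U(0)\le1/\gamma$, it suffices to take $N$ large.
\end{proof}

\subsection{Theorem~\ref{thm:explicit}}

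We replace the ball in the proof of Theorem~\ref{thm:double} by a smooth penalty, which is almost flat up to distance $3\rho$ and quadratic beyond distance $R$. Define $\psi:[0,\infty)\to\R$ by
\[
\psi(0)=2R^2,\qquad\psi'(0)=0,\qquad\psi''(s)=4\min\big\{1,\ \gamma h\,\kappa^{(s-3\rho)/(2\rho)}\big\},
\]
and put $\Psi(d):=\psi(|d|)$ for $d\in\R^m$.

\begin{lemma}\label{lem:pen}
The function $\Psi$ is $C^2$ and has the following properties.
\begin{enumerate}
\item[(i)] $\Psi(d)\ge|d|^2$, $0\preceq\nabla^2\Psi\preceq4I$ and $|\nabla\Psi|^2\le8\Psi$.
\item[(ii)] For all $d,g\in\R^m$, $\lambda\ge0$ and $|v'|\le\rho$,
\[
\lambda\big[\Psi(d+\nu(g)-v')-\Psi(d)\big]_+\le2\kappa\rho\,|g+\lambda\nabla\Psi(d)|+24\lambda\gamma h\rho^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\psi\in C^2$ and $\psi'(0)=0$, we have $\Psi\in C^2$.

$(i)$ By~\eqref{R}, $\psi''=4$ on $[R,\infty)$. Hence $\psi(s)\ge2R^2+2(s-R)_+^2\ge s^2$. The eigenvalues of $\nabla^2\Psi$ are among $\psi''(s)$ and $\psi'(s)/s$, which lie in $[0,4]$. The last bound follows by integrating $((\psi')^2)'=2\psi'\psi''\le8\psi'$.

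$(ii)$ We have $\psi''\le4\gamma h$ on $[0,3\rho]$, and $\psi''(s+2\rho)\le\kappa\psi''(s)$ for all $s\ge0$. Integration gives
\[
\psi'(3\rho)\le12\gamma h\rho,\qquad\psi'(s+2\rho)\le\kappa\psi'(s)+8\gamma h\rho .
\]
Let $s:=|d|$. If $s\le\rho$, the bracket is at most $2\rho\psi'(3\rho)\le24\gamma h\rho^2$.

If $s>\rho$, put $v^*:=-\rho d/s$ and $\Delta:=|\nu(g)-v^*|\le2\rho$. Since $|d+v^*|=s-\rho$, we have $|d+\nu(g)-v'|\le s+\Delta$. The bracket is thus at most
\[
\Delta\,\psi'(s+2\rho)\le\kappa\psi'(s)\Delta+16\gamma h\rho^2 .
\]
Let $g^*:=-\lambda\nabla\Psi(d)$. Then $|g^*|v^*=\rho g^*$ and $|g|\nu(g)=\rho g$, also when $g$ or $g^*$ vanishes. Therefore,
\[
\lambda\psi'(s)\Delta=|g^*|\Delta=\big|(|g^*|-|g|)\nu(g)+\rho(g-g^*)\big|\le2\rho|g-g^*| ,
\]
and the claim follows.
\end{proof}

Next, define
\[
P(z,z'):=\Omega\big(|x-x'|^2+\Psi(a-a')\big),\qquad P_0:=P(z,z)=M\omega(\sqrt2R).
\]
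With a bounded function $W$, we associate the barriers
\[
\underline W(z):=\sup_{z'}\{W(z')-P(z,z')\},\qquad\overline W(z):=\inf_{z'}\{W(z')+P(z,z')\}.
\]
They satisfy $\underline W\ge W-P_0$ and $\overline W\le W+P_0$. The next lemma is the main step. The slack $\gamma hP_0$ in its hypotheses is needed only for Corollary~\ref{cor:table}.

\begin{lemma}\label{lem:step}
Let $u,W$ be bounded, $0<\alpha\le\bar\alpha$, $E\in\R$ and $z\in\R^{n+m}$. Put $E^+:=(1-\alpha\gamma h)E+4\alpha\gamma hP_0$.
\begin{enumerate}
\item[(i)] If $W\le\T W$, $u\ge\underline W-E$ at the neighbors of $z$, and $u\ge\underline W-E-\gamma hP_0$ everywhere, then $\Hop_\alpha u(z)\ge\underline W(z)-E^+$.
\item[(ii)] If $W\ge\T W$, $u\le\overline W+E$ at the neighbors of $z$, and $u\le\overline W+E+\gamma hP_0$ everywhere, then $\Hop_\alpha u(z)\le\overline W(z)+E^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z'$, and put
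\[
d:=a-a',\qquad q:=|x-x'|^2+\Psi(d),\qquad g:=D_\delta u(z),\qquad v:=\nu(g).
\]
Let $\lambda$ be the right derivative of $\Omega$ at $q\ge2R^2$. By concavity,
\begin{equation}\label{tangent}
\Omega(\tilde q)\le\Omega(q)+\lambda(\tilde q-q)\quad\text{for all }\tilde q\ge0,\qquad0\le\lambda\le\frac{P_0}{2R^2}.
\end{equation}
By~\eqref{H} and~\eqref{R}, we have $\delta^2\le\alpha\gamma hR^2$ and $\rho\le R/3$. Hence
\begin{equation}\label{defect}
\lambda\Big(\frac52\delta^2+24\alpha\gamma h\rho^2\Big)\le3\alpha\gamma hP_0 .
\end{equation}
Lemma~\ref{lem:pen}(i) and Taylor's formula give
\begin{equation}\label{taylor}
\Psi(d\pm\delta\be_i)-\Psi(d)=\pm\delta\,\partial_i\Psi(d)+t_i^\pm,\qquad0\le t_i^\pm\le2\delta^2 .
\end{equation}

$(i)$ By the hypothesis at the neighbors and~\eqref{tangent}, the $2m$ numbers
\[
w_i^\pm:=u(z_i^\pm)-W(z')+\Omega(q)+E+\lambda\big[\Psi(d\pm\delta\be_i)-\Psi(d)\big]
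\]
are nonnegative. Let $\bar w$ be their mean. Averaging and using~\eqref{taylor}, we find
\begin{equation}\label{avg}
W(z')-S_\delta u(z)\le\Omega(q)+E+2\lambda\delta^2-\bar w .
\end{equation}
The $i$th component of $g+\lambda\nabla\Psi(d)$ equals $[w_i^+-w_i^--\lambda(t_i^+-t_i^-)]/(2\delta)$. Because $|w_i^+-w_i^-|\le w_i^++w_i^-$, summing absolute values gives $|g+\lambda\nabla\Psi(d)|\le m(\bar w/\delta+\lambda\delta)$. Since $2m\kappa\rho=\delta/(2\alpha)$, this reads
\begin{equation}\label{dir}
2\kappa\rho\,|g+\lambda\nabla\Psi(d)|\le\frac{\bar w+\lambda\delta^2}{2\alpha}.
\end{equation}

Now let $|v'|\le\rho$ and $\vartheta:=\max\{\Psi(d),\Psi(d+v-v')\}\ge|d|^2$. The global hypothesis on $u$ gives
\[
W(y',a'+v')-u(y,a+v)\le\Omega(|y-y'|^2+\vartheta)+E+\gamma hP_0\qquad\text{for all }y,y'.
\]
By Lemma~\ref{lem:couple} and~\eqref{tangent},
\[
\T_{v'}W(z')-\T_vu(z)\le\Omega(q)+\lambda\big[\Psi(d+v-v')-\Psi(d)\big]_++\beta E+\gamma hP_0 .
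\]
We apply Lemma~\ref{lem:pen}(ii) and~\eqref{dir}, take the supremum over $v'$, and use $W\le\T W$ to obtain
\begin{equation}\label{tar}
W(z')-\T_vu(z)\le\Omega(q)+\beta E+\gamma hP_0+\frac{\bar w+\lambda\delta^2}{2\alpha}+24\lambda\gamma h\rho^2 .
\end{equation}
Add $(1-\alpha)$ times~\eqref{avg} to $\alpha$ times~\eqref{tar}. The coefficient of $\bar w$ is $\alpha-1/2\le0$, so this term can be dropped. By~\eqref{defect},
\[
W(z')-\Hop_\alpha u(z)\le\Omega(q)+(1-\alpha\gamma h)E+4\alpha\gamma hP_0=P(z,z')+E^+ .
\]
Since $z'$ is arbitrary, (i) follows.

$(ii)$ By the hypothesis at the neighbors, \eqref{tangent} and~\eqref{taylor},
\[
S_\delta u(z)-W(z')\le\Omega(q)+E+2\lambda\delta^2 .
\]
Apply Lemma~\ref{lem:couple} with the two functions and the two points interchanged, with the same step $v$ at both points, and with $\vartheta=\Psi(d)$. Since $W\ge\T_vW$, it gives
\[
\T_vu(z)-W(z')\le\T_vu(z)-\T_vW(z')\le\Omega(q)+\beta E+\gamma hP_0 .
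\]
The same convex combination and~\eqref{defect} yield $\Hop_\alpha u(z)\le W(z')+P(z,z')+E^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take $W=Q^h$. Since $P(z,z')\ge\Omega(|z-z'|^2)$, Lemma~\ref{lem:couple} shows that $\underline W\le Q^h\le\overline W$. Put
\[
G_k:=4P_0+\|Q_0-Q^h\|\prod_{j<k}(1-\alpha_j\gamma h).
\]
Then $\underline W-G_k\le Q_k\le\overline W+G_k$ holds for $k=0$, and hence for all $k$ by Lemma~\ref{lem:step}. It follows that
\[
\|Q_k-Q^h\|\le e^{-\gamma hA_k}\|Q_0-Q^h\|+5P_0 .
\]
We conclude using $5P_0\le5\sqrt2M\omega(R)\le8M\omega(R)$ and Proposition~\ref{prop:cons}.
\end{proof}

\subsection{Corollary~\ref{cor:rates}}

\begin{proof}
Note that $\|Q^h\|\le M/(2\gamma)$ for every $h$. In (i), we have $R=O(\sqrt h)$ with $\bar\alpha=1/2$. In (ii), apply Theorem~\ref{thm:explicit} from an index after which the learning rates are so small that $R=5Lh$. In (iii), the second entry of the maximum in~\eqref{R} is $2\sqrt2<3$, so $R=(3+2/\theta)Lh$. For the stated $k$, we have $e^{-\gamma hA_k}\le\gamma h$. Finally, $h\le\max\{1,\gamma\}\,\omega(h)$ for $h<1/\gamma$.
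\end{proof}

\subsection{Corollary~\ref{cor:table}}

\begin{proof}
We first show that all barriers are $(P_0/R)$-Lipschitz. By Lemma~\ref{lem:pen}(i), the function $q(z)=|x-x'|^2+\Psi(a-a')$ satisfies $|\nabla q|^2\le8q$. Thus $\sqrt q$ is $\sqrt2$-Lipschitz with values in $[\sqrt2R,\infty)$, where the slope of $M\omega$ is at most $P_0/(\sqrt2R)$. Hence $P(\cdot,z')$ is $(P_0/R)$-Lipschitz, and so are the barriers. As $|\pi(z)-z|\le\gamma hR$, a barrier inequality for $u$ on $\mathcal G$ implies the same inequality for $u\circ\pi$ on $\R^{n+m}$, with slack $\gamma hP_0$. The neighbors of a grid point are grid points, and the algorithm replaces $u(z)$ by $\Hop_\alpha(u\circ\pi)(z)$. Lemma~\ref{lem:step} therefore applies to each update.

To account for the truncation, define
\[
\Gamma(z):=\frac M{2\gamma}\min\big\{1,\ e^{\gamma(|z|-B+1)/(F+L)}\big\},\qquad W_\pm:=Q^h\pm\Gamma .
\]
One transition moves $z$ by at most $h(F+L)$, so $\beta\Gamma(\xi(z),a+v)\le\beta e^{\gamma h}\Gamma(z)\le\Gamma(z)$ for $|v|\le\rho$. Hence $W_-\le\T W_-$ and $W_+\ge\T W_+$. Let $|z|>B$. For each $z'$, either $|z'|\ge B-1$ and $W_-(z')\le0\le W_+(z')$, or $|z-z'|\ge1$ and $P(z,z')=M/\gamma$. In both cases, $W_-(z')-P(z,z')\le0\le W_+(z')+P(z,z')$. Thus the inequalities
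\begin{equation}\label{tableinv}
\underline{W_-}(z)-G\le u(z)\le\overline{W_+}(z)+G
\end{equation}
hold at the frozen entries for every $G\ge0$.

Put $G_N:=4P_0+(1-\alpha\gamma h)^NM/(2\gamma)$. Initially, \eqref{tableinv} holds on $\mathcal G$ with $G_0$. If it holds on $\mathcal G$ with $G_N$, then by Lemma~\ref{lem:step} an updated entry satisfies it with $G_{N+1}\le G_N$. The bound with $G_N$ is therefore never lost, and after one more round it holds with $G_{N+1}$ on all of $\mathcal G$. After $N$ rounds, we obtain $|u-Q^h|\le\Gamma+P_0+G_N$ on $\mathcal G$. The claim follows from $5P_0\le8M\omega(R)$ and Proposition~\ref{prop:cons}.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}

\begin{proof}
Write the state as $x=(s,y)$, and let
\[
\phi(s,a):=\frac{Ls-a}{\sqrt{1+L^2}},\qquad f:=\big(1,\ \ell\min\{1,\max\{0,y,\phi\}\}\big),\qquad r:=-\min\{1,y_+\}.
\]
Then $f$ is bounded and $\ell$-Lipschitz. From the origin, the control $a(t)=Lt$ keeps $y\equiv0$, so $Q(0)=0$. Below, $c$ and $C$ denote positive constants depending only on $\gamma,\ell,L$, and $h$ is small.

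Consider an arbitrary sequence of held actions $a_j$ starting from the state $0$, and write $a(t)=a_{\lfloor t/h\rfloor}$. Then $s(t)=t$, and $y$ is nondecreasing with
\[
y(1)\ge X:=\ell\int_0^1\min\{1,\phi(t,a(t))_+\}\dd t .
\]
Since $\dot y\ge\ell\min\{1,y\}$, we have $y(t)\ge\min\{1,Xe^{\ell(t-1)}\}$ for $t\ge1$. For $\gamma h\le1/2$, we have $\log\beta\ge-\gamma h-\gamma^2h^2$, so $\beta^{1+t/h}\ge ce^{-\gamma t}$ for $t\le1/h$. By the monotonicity of $y$,
\[
-J^h\ge\int_0^\infty\beta^{1+t/h}\min\{1,y(t)\}\dd t\ge c\,\omega(X)-Ce^{-\gamma/h}.
\]
Jensen's inequality, the bound $\omega(b\,\cdot)\ge\min\{1,b\}\,\omega$ and the constancy of $\omega$ on $[1,\infty)$ now give
\begin{equation}\label{lag}
-J^h\ge c\int_0^1\omega\big((Lt-a(t))_+\big)\dd t-Ce^{-\gamma/h}.
\end{equation}
The last term is $o(\omega(h))$. Let $I$ be the set of $t\in[1/2,1]$ with $t-h\lfloor t/h\rfloor\ge h/2$. Its measure is at least $1/5$ for small $h$.

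$(i)$ An admissible sequence from the origin satisfies $a_j\le j\rho$. Hence $Lt-a(t)\ge Lh/2$ on $I$, and \eqref{lag} gives $Q^h(0)\le-c\,\omega(h)$.

$(ii)$ We unroll the $k$ updates that define $Q_k(0)$ into a random path from the origin. With probability $1-\alpha$, a move is a \emph{shift}, which adds $\pm\delta$ to the action with equal probabilities. With probability $\alpha$, it is a \emph{transition}, which collects $hr(z)$, discounts the future by $\beta$ and goes to $(\xi(z),a+v)$. Here $v$ is the step used at $z$ in the corresponding update. The types and signs of the moves are independent. We continue the path after $k$ moves with $v=0$.

Let $a_j$ be the action held in transition $j=0,1,\dots$, and let $J^h$ be the resulting return. The number $T_k$ of transitions among the first $k$ moves is binomial, so
\begin{equation}\label{unroll}
|Q_k(0)-\Ex J^h|\le(\|Q_0\|+1/\gamma)\,\Ex\beta^{T_k}=(\|Q_0\|+1/\gamma)(1-\alpha\gamma h)^k .
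\end{equation}
Whatever the steps $v$ are, $a_j\le j\rho+Z_j$, where $Z_j$ is the sum of the shifts before transition $j$. The number $N_j$ of these shifts has mean $\mu_j=(j+1)(1-\alpha)/\alpha$ and variance $\mu_j/\alpha\le2\mu_j^2$. Thus $Z_j$ is symmetric, with
\[
\Ex Z_j^2=\delta^2\mu_j,\qquad\Ex Z_j^4\le3\delta^4\,\Ex N_j^2\le9\delta^4\mu_j^2 .
\]
The Paley--Zygmund inequality applied to $Z_j^2$ gives $\mathbb P(Z_j\le-\delta\sqrt{\mu_j}/2)\ge1/32$. For $t\in I$ and $j=\lfloor t/h\rfloor$, we have $\mu_j\ge1/(4\alpha h)$. Since $\delta=4\kappa Lh\alpha$, it follows that
\[
\mathbb P\big(Lt-a(t)\ge Lh/2+L\kappa\sqrt{\alpha h}\big)\ge1/32\qquad\text{for }t\in I.
\]
Taking expectations in~\eqref{lag} gives $\Ex J^h\le-c\,\omega(h+\kappa\sqrt{\alpha h})$, uniformly in $k$. The claim follows from~\eqref{unroll}.
\end{proof}

\section{Extension to Stochastic Systems}\label{app:stoch}

A version of HJ Q-learning for the diffusion
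\[
\mathrm dx_t=f(x_t,a_t)\dd t+\sigma(x_t,a_t)\dd B_t
\]
is outlined in~\cite[Appendix~C]{KSY}, without a convergence result. Our argument covers it when the targets are expectations. We do not treat sampling noise in the targets. Let Assumption~\ref{ass} hold, and let $\sigma$ be bounded, Lipschitz and possibly degenerate. With $|\cdot|$ denoting the Frobenius norm on matrices, choose $\ell>0$ such that
\[
(x-x')\cdot(f(z)-f(z'))+\tfrac12|\sigma(z)-\sigma(z')|^2\le\ell|z-z'|^2 .
\]
Define $Q$ by maximizing the expected return over $L$-Lipschitz controls adapted to the Brownian filtration $(\mathcal F_t)$. Set $\T_vu(z):=hr(z)+\beta\,\Ex u(\xi(z),a+v)$, and take the same expectation in~\eqref{H}.

\begin{proposition}
In this setting, Theorems~\ref{thm:double} and~\ref{thm:explicit} hold for Borel measurable iterates, with $\eta_h$ replaced by
\[
M\omega(2Lh)+M(1+F/\gamma)h+M\|\sigma\|\sqrt h/\gamma .
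\]
\end{proposition}

\begin{proof}
Let $Q^h$ be the fixed point of $\T$ among bounded continuous functions. In Lemma~\ref{lem:couple}, drive both trajectories by the same Brownian motion. It\^o's formula gives $\Ex|\xi(z)-\xi(z')|^2+\vartheta\le e^{2\ell h}s^2$, and the lemma follows from Jensen's inequality for the concave function $\Omega$. Both comparisons of $Q_k$ with $Q^h$ use the dynamics only through that lemma, so they are unchanged.

It remains to estimate $\|Q^h-Q\|$. Iterating the Bellman equation, with a Borel maximizer for the equality case, identifies $Q^h$ as the supremum of $\Ex J^h$ over sequences for which $|a_{j+1}-a_j|\le\rho$ and $a_{j+1}$ is $\mathcal F_{jh}$-measurable. The linear interpolant of such a sequence is adapted. Conversely, an adapted $L$-Lipschitz control gives the admissible sequence $a_j:=a((j-1)_+h)$. In both cases, the continuous and the held action differ by at most $2\rho$. The proof of Proposition~\ref{prop:cons} now applies, using Jensen's inequality and the bounds
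\[
\Ex|z(t)-\bar z(t)|^2\le4\rho^2e^{2\ell t},\qquad\Ex|\bar x(t)-x_{\lfloor t/h\rfloor}|\le Fh+\|\sigma\|\sqrt h .\qedhere
\]
\end{proof}

\end{document}
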